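\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\square$\medskip}
\def\Pr{{\sf Pr}}
\def\E{{\sf E}}
\def\R{{\mathbb R}}

\begin{document}

\title{Fractional Moments: A Short Proof for Hidden Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hidden hubs problem, an $n\times n$ matrix has independent $N(0,\sigma_0^2)$ entries, except that each of $k$ unknown rows contains $k$ entries from $N(0,\sigma_1^2)$. Kannan and Vempala showed that these rows can be found efficiently for $k\ge n^{0.5-\delta}$, with some $\delta>0$, when $\sigma_1^2>2\sigma_0^2$, and for $k\ge C\sqrt n(\ln n)^{1/4}$ when $\sigma_1^2=2\sigma_0^2$. They also showed that when $\sigma_1^2\le2\sigma_0^2$, efficient Statistical Query algorithms fail at $k=n^{0.5-\delta}$ for every $\delta>0$.

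We give a short, self-contained proof of all three statements. The two upper bounds follow together from the moment of order $1/2$ of a likelihood ratio. The lower bound follows from H\"older's inequality and a moment of order between $1$ and $2$. The proof uses no truncation, no concentration theorem and no statistical dimension. It also gives more: the query lower bound at the critical variance improves to $n^{\Omega(\log n)}$, and above the critical variance the same bound holds for $k\le n^{\sigma_0^2/\sigma_1^2-\delta}$, which matches the exponent of the algorithm.
\end{abstract}

\section{Introduction}

Many structures planted in random graphs and matrices appear to slip out of reach of efficient algorithms at size about $\sqrt n$. A clique planted in $G_{n,1/2}$ is revealed by degrees at size $C\sqrt{n\ln n}$ \cite{Kuc} and by eigenvectors at size $C\sqrt n$ \cite{AKS}, while efficient statistical algorithms fail on the bipartite version at size $n^{0.5-\delta}$ \cite{FGRVX}. Kannan and Vempala \cite{KV} showed that a planting of Gaussian entries can be found at polynomially smaller sizes, provided its variance is more than twice that of the background. This paper gives a simpler proof of their theorem.

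The same variance threshold occurs in statistics, in testing whether one sequence of Gaussian samples is sparsely contaminated. The detection boundary for that problem is due to Cai, Jeng and Jin \cite{CJJ}. Cai and Wu \cite{CW} derived it from the Hellinger distance, and Arias-Castro and Huang \cite{AH} studied contamination in the variance alone. These results concern a single row, and at the critical variance they do not determine the logarithmic factor. They also leave aside the computational question, which arises because different rows may have their special entries in the same columns.

\paragraph{Model.}
The input is an $N\times n$ matrix $A$ with independent entries. An unknown set $S$ of $s$ rows are the {\it hubs}. Each hub has $k$ special entries, in arbitrary unknown positions, with density $p_1\sim N(0,\sigma_1^2)$. Every other entry has density $p_0\sim N(0,\sigma_0^2)$. The parameters are known, and the goal is to output $S$.

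Lower bounds concern the distributional version, in which $N=n$, $s=k$, and the columns are independent samples. With probability $k/n$, a column has its entries in $S$ drawn from $p_1$. The algorithm sees the column distribution only through a statistical oracle, and must decide whether there are hubs at all. Section~\ref{sec:lb} gives the definitions.

Throughout, $n$ is sufficiently large. We rescale so that $\sigma_0=1$, write $\E_0,\E_1$ for expectations under $p_0,p_1$, and set
\[
\sigma=\frac{\sigma_1}{\sigma_0},\qquad \theta=\frac kn,\qquad L=\frac{p_1}{p_0},\qquad W=1-\theta+\theta L .
\]
Thus $W$ is the likelihood ratio of the mixture $(1-\theta)p_0+\theta p_1$ to $p_0$.

\paragraph{Main results.}
The following is Theorem 1.1 of \cite{KV}. (We use the numbering of the arXiv version.)

\begin{theorem}[Kannan and Vempala]\label{thm:main}
Consider the hidden hubs model with $N=n$ and $k$ hubs.
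\begin{enumerate}
\item For each $\varepsilon>0$ there is $\delta>0$ such that, if $\sigma_1^2=2(1+\varepsilon)\sigma_0^2$ and $k\ge n^{0.5-\delta}$, then an efficient algorithm finds $S$ with high probability.
\item For all $c,\delta>0$, if $c\sigma_0^2\le\sigma_1^2\le2\sigma_0^2$ and $k=n^{0.5-\delta}$, then detecting the hubs takes superpolynomially many queries to the statistical oracle {\rm VSTAT}$(n^{1+\delta})$.
\item There is an absolute constant $C$ such that, if $\sigma_1^2=2\sigma_0^2$ and $k\ge C\sqrt n(\ln n)^{1/4}$, then an efficient algorithm finds $S$ with high probability.
\end{enumerate}
\end{theorem}

Parts 1 and 3 are cases of Theorem~\ref{thm:ub}, which also allows $N\ne n$ and lets $\varepsilon$ tend to zero at any rate. Part 2 is a case of Theorem~\ref{thm:lb}. That theorem raises the number of queries needed at $\sigma^2=2$ from the $n^{\Omega(\log n/\log\log n)}$ of \cite{KV} to $n^{\Omega(\log n)}$. It also applies to every fixed $\sigma^2>2$ when $k\le n^{1/\sigma^2-\delta}$.

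The proof of Theorem~\ref{thm:main} consists of Sections \ref{sec:rank}, \ref{sec:hel}, \ref{sec:mom} and \ref{sec:exp}. The remaining material is supplementary. Section~\ref{sec:unequal} reproves the extension in \cite{KV} to unequal variances. Section~\ref{sec:const} concerns the constant $C$ in part 3, which appears in the abstract and in Theorem 2.1 of \cite{KV} but is left implicit in their Theorem 1.1. We show that it cannot be taken to be $1$. In particular, $O(\sqrt n)$ hubs with arbitrarily placed special entries cannot be recovered exactly at the critical variance. This answers the third open question of \cite{KV} for the general model.

\paragraph{Techniques.}
Both halves of the proof in \cite{KV} are built on the second moment $\E_0L^2$, which is infinite for $\sigma^2\ge2$. Their algorithm therefore truncates $L$. Its analysis estimates all moments of the truncated variable under both distributions and applies a concentration theorem from \cite{Kan}, separately in each regime. Their lower bound computes pairwise correlations, truncates again at the critical value, bounds average correlations by an extremal count of set intersections, and invokes the statistical dimension theorem of \cite{FGRVX}. We work with moments that are finite to begin with, and all of these steps disappear.

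For the algorithm, we multiply the values of $W$ along each row. The classical Bhattacharyya--Chernoff argument \cite{Che} bounds the probability of misordering two rows in terms of $\E_0\sqrt W$, and the inequality of arithmetic and geometric means handles the fact that a hub has exactly $k$ special entries. What remains is one Hellinger distance, as in \cite{CW}. We bound it by integrating over a single interval.

For the lower bound, we fix a query and bound the $m$th moment, over a random $S$, of its expectation under the planting. This moment is an inner product with the likelihood ratio of $m$ samples, which factors over coordinates. The Cauchy--Schwarz inequality would bring in $\E_0L^2$. H\"older's inequality needs only $\E_0L^b$ for some $b<2$.

Several ideas here have earlier sources. The adversary who answers every query as if nothing were planted comes from \cite{Kea,FGRVX}. Brennan, Bresler, Hopkins, Li and Schramm \cite{BBHLS} bound statistical dimension through $L^2$ norms of many-sample likelihood ratios. Diakonikolas, Kane, Ren and Sun \cite{DKRS} deal with an infinite $\chi^2$ divergence in another problem by bounding the expectation of a fixed query directly, using truncation and Hermite expansions. The elementary argument for Proposition~\ref{prop:mix} is familiar in information theory; see, e.g., \cite{Hay}. Our contribution is Lemma~\ref{lem:mom}, and the observation that these few tools give the whole theorem.

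\paragraph{Summary of the algorithm.}
Set $B_{ij}=\ln W(A_{ij})$ and output the $s$ rows of $B$ with the largest sums. This takes $O(Nn)$ evaluations of elementary functions. It differs from the algorithm of \cite{KV} only in the function applied to each entry.

\section{$\sigma_1^2\ge2\sigma_0^2$}

Let $\sigma^2=2(1+\varepsilon)$, where $\varepsilon\ge0$ is bounded and may depend on $n$, and let $2\le N\le\exp(n^{1/3})$. Define
\[
K=1200\,\sigma^2\Big(\varepsilon+\frac1{\ln n}\Big)\sqrt{\ln n}\,\ln N .
\]

\begin{theorem}\label{thm:ub}
If $k\ge K^{1-1/\sigma^2}n^{1/\sigma^2}$, then the algorithm outputs $S$ with probability at least $1-1/N$.
\end{theorem}

For fixed $\varepsilon>0$ and $N=n$, the required size is $n^{1/(2+2\varepsilon)+o(1)}$. This gives part 1 of Theorem~\ref{thm:main} for every $\delta<\varepsilon/(2+2\varepsilon)$. For $\varepsilon=0$ and $N=n$ we have $K=2400\sqrt{\ln n}$, which gives part 3 with $C=50$. For $\varepsilon=\Omega(1/\ln n)$ we obtain the bound of \cite[Theorem 3.1]{KV} up to a constant factor.

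\subsection{Hubs outscore the other rows}\label{sec:rank}

Let $R_i=\prod_jW(A_{ij})$, so that the $i$th row sum of $B$ is $\ln R_i$. Let
\[
H=\E_0(\sqrt W-1)^2,\qquad \rho=\E_0\sqrt W=1-H/2,
\]
where the last equality holds because $\E_0W=1$.

\begin{lemma}\label{lem:rank}
If $i\in S$ and $i'\notin S$, then $\Pr(R_{i'}\ge R_i)\le e^{-nH}$.
\end{lemma}
\begin{proof}
By independence, $\E R_{i'}^{1/2}=\rho^n$. By the inequality of arithmetic and geometric means,
\[
\E R_i^{-1/2}=\big(\E_0W^{-1/2}\big)^{n-k}\big(\E_1W^{-1/2}\big)^{k}
\le\Big(\E_0\big[(1-\theta+\theta L)W^{-1/2}\big]\Big)^n=\rho^n .
\]
The two rows are independent, so Markov's inequality gives
$\Pr(R_{i'}\ge R_i)\le\E\sqrt{R_{i'}/R_i}\le\rho^{2n}\le e^{-nH}$.
\end{proof}

\subsection{The Hellinger distance is large}\label{sec:hel}

\begin{lemma}\label{lem:hel}
Under the hypothesis of Theorem~\ref{thm:ub}, $nH\ge3\ln N$.
\end{lemma}
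\begin{proof}
We have $L(x)=e^{\gamma x^2}/\sigma$, where $2\gamma=1-1/\sigma^2=1/2+\varepsilon/\sigma^2$. Put $M=\sqrt{2\ln(n/K)}$, so that $\ln n\le M^2\le3\ln n$. The hypothesis says that $\theta\ge e^{-\gamma M^2}$. For each $x$, the quantity $(\sqrt{W(x)}-1)^2$ is nondecreasing in $\theta$, so we may assume $\theta=e^{-\gamma M^2}$.

Let $w=M/(2+\varepsilon M^2)$ and consider $x\in[M-w,M]$. Since $M/2\le x\le M$, we have $2\le L(x)\le1/\theta$. Hence $W(x)\le2$, and
\[
\sqrt{W(x)}-1=\frac{\theta(L(x)-1)}{\sqrt{W(x)}+1}\ge\frac{\theta L(x)}5 .
\]
Also $\varepsilon(M^2-x^2)\le2\varepsilon Mw\le2\le\sigma^2$, so
\[
\theta^2L(x)^2p_0(x)=\frac1{\sqrt{2\pi}\,\sigma^2}\exp\Big(-\frac{M^2}2-\frac{\varepsilon(M^2-x^2)}{\sigma^2}\Big)\ge\frac{K}{8\sigma^2n}.
\]
Integrating over the interval gives $nH\ge wK/(200\sigma^2)$. This is at least $3\ln N$, because
$1/w=\varepsilon M+2/M\le2(\varepsilon+1/\ln n)\sqrt{\ln n}$.
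\end{proof}

Theorem~\ref{thm:ub} follows from the two lemmas by a union bound over at most $N^2$ pairs $(i,i')$.

\subsection{The critical bound is tight}\label{sec:const}

The next statement is not used elsewhere. Its proof is a standard truncated second moment argument, of the kind used in \cite{AH}.

\begin{prop}
Let $\sigma^2=2$, $N=n$ and $1\le s=k\le\lceil\sqrt n(\ln n)^{1/4}\rceil$. Choose $S$, and the special positions in each hub, uniformly and independently. Then every algorithm, efficient or not, outputs $S$ with probability $o(1)$.
\end{prop}
\begin{proof}
Reveal all the hubs except a random one, which is then uniform among $n'=n-k+1$ rows. The likelihood ratio of a hub to an ordinary row is $\Lambda(x)=\E_T\prod_{j\in T}L(x_j)$, where $T$ is a uniform $k$-subset of $[n]$. The best probability of guessing the last hub is $\frac1{n'}\E\max_i\Lambda(x^i)$, where $x^1,\dots,x^{n'}$ are independent ordinary rows.

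Define $\tilde\Lambda\le\Lambda$ by replacing $L(y)$ with $\tilde L(y)=L(y){\bf 1}[y^2\le3\ln n]$. The Gaussian tail bound gives $\E(\Lambda-\tilde\Lambda)\le kn^{-3/4}$. Put $V=\E_0\tilde L^2=\sqrt{3\ln n/(2\pi)}$. An independent copy $T'$ of $T$ contains a given set $U$ with probability at most $\theta^{|U|}$, so
\[
\E\tilde\Lambda^2\le\E V^{|T\cap T'|}\le\E\sum_{U\subseteq T\cap T'}V^{|U|}\le(1+\theta V)^k\le e^{k^2V/n}\le n^{0.7}.
\]
Now $\max_i\Lambda(x^i)\le\sum_i(\Lambda-\tilde\Lambda)(x^i)+(\sum_i\tilde\Lambda(x^i)^2)^{1/2}$. The success probability is therefore at most $kn^{-3/4}+\sqrt{n^{0.7}/n'}=o(1)$.
\end{proof}

\section{Planted entries with unequal variances}\label{sec:unequal}

Now let hub $i$ have a set $T_i$ of special entries, of unknown size, with unknown variances $\sigma_{ij}^2\ge\sigma_0^2=1$. As in \cite{KV}, put $\tau_i=\sum_{j\in T_i}n^{-1/\sigma_{ij}^2}$. Here it is enough to count large entries, a standard test for sparse mixtures \cite{DJ}. Let $Y_i$ be the number of $j$ with $|A_{ij}|\ge\sqrt{2\ln n}$. The following is \cite[Theorem 1.2]{KV} without its factor $1/\sqrt\varepsilon$.

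\begin{theorem}
If $\tau_i\ge30\sqrt{\ln n}\,\ln N$ for all $i\in S$, then with probability at least $1-1/N$ the $s$ largest counts $Y_i$ are those of the hubs.
\end{theorem}
\begin{proof}
For a standard Gaussian $Z$ and $x\ge0$, we have $e^{-x^2/2}/(2+2x)\le\Pr(|Z|\ge x)\le e^{-x^2/2}$. So $\E Y_{i'}\le1$ for $i'\notin S$, and $\E Y_i\ge\tau_i/(5\sqrt{\ln n})\ge6\ln N$ for $i\in S$. The counts are sums of independent indicators, and hence
\[
\Pr(Y_{i'}\ge Y_i)\le\E2^{Y_{i'}}\,\E2^{-Y_i}\le\exp\big(\E Y_{i'}-\tfrac12\E Y_i\big)\le eN^{-3}.
\]
There are at most $N^2/4$ pairs $(i,i')$.
\end{proof}

\section{Lower bounds for statistical algorithms}\label{sec:lb}

A statistical algorithm may be randomized and adaptive, but it accesses a distribution $D$ on $\R^n$ only through an oracle \cite{Kea,FGRVX}. We write $Df$ for the expectation of $f$ under $D$.
\begin{enumerate}
\item VSTAT$(t)$ takes $f:\R^n\to[0,1]$ and may return any number within $\max\{1/t,\sqrt{u(1-u)/t}\}$ of $u=Df$.
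\item $1$-STAT takes $f:\R^n\to\{0,1\}$ and evaluates it on a fresh sample from $D$.
\end{enumerate}
VSTAT$(t)$ can simulate Kearns's oracle STAT with additive tolerance $t^{-1/2}$, so our bounds cover that oracle as well.

In this section we allow $p_1\sim N(\mu,\sigma^2)$. Let $F=p_0^{\otimes n}$. For $S\subseteq[n]$, let $G_S$ be the product distribution with factors $p_1$ on $S$ and $p_0$ elsewhere, and let
\[
F_S=(1-\theta)F+\theta G_S .
\]
These are the distributions analyzed in \cite[Section 5]{KV}. An algorithm {\it detects hubs} if, against every valid oracle, it answers correctly with probability at least $3/4$. The correct answer is ``no'' on $F$, and ``yes'' on each $F_S$ with $|S|=k$.

\begin{theorem}\label{thm:lb}
Fix $v\ge2$ and $c,\delta>0$. Let $1\le k\le n^{1/v-\delta}$ and $t=n^{1+\delta}$.
\begin{enumerate}
\item If $\mu=0$ and $c\le\sigma^2\le v+o(1)$, then detecting hubs takes $n^{\Omega(\log n)}$ calls to {\rm VSTAT}$(t)$.
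\item If $\sigma=1$ and $\mu^2=o(\ln n)$, then detecting hubs takes $n^{\omega(1)}$ calls to {\rm VSTAT}$(t)$.
\end{enumerate}
\end{theorem}

The case $v=2$ contains part 2 of Theorem~\ref{thm:main} and, for fixed $\delta$, all four cases of \cite[Theorem 5.1]{KV}. Their bound for $1$-STAT is derived in Section~\ref{sec:var}.

\subsection{Moments of a query}\label{sec:mom}

In this subsection $p_1$ may be any density. Let $r\ge2$, let $b=r/(r-1)\in(1,2]$ be the conjugate exponent, and put
\[
\beta=\E_0L^b,\qquad \|f\|_r=(F|f|^r)^{1/r}.
\]

\begin{prop}\label{prop:mix}
If $Z\ge0$ and $\E Z=1$, then $\E(1-\theta+\theta Z)^b\le1+\theta^b\,\E Z^b$.
\end{prop}
\begin{proof}
Let $X=1-\theta+\theta Z$. The map $x\mapsto x^{b-1}$ is concave and subadditive, so $\E X^{b-1}\le1$ and $X^{b-1}\le1+(\theta Z)^{b-1}$. Therefore
$\E X^b=(1-\theta)\E X^{b-1}+\theta\,\E ZX^{b-1}\le1+\theta^b\,\E Z^b$.
\end{proof}

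\begin{lemma}\label{lem:mom}
Let $m$ be a positive integer with $n\theta^b\beta^m\le1$, and let $S$ be a uniform $k$-subset of $[n]$. Then every bounded $f\ge0$ satisfies
\[
\E_S(G_Sf)^m\le e(n+1)\,\|f\|_r^m .
\]
\end{lemma}
\begin{proof}
Draw $x^1,\dots,x^m$ independently from $F$, and put $Z_i=\prod_{j=1}^mL(x^j_i)$. The $Z_i$ are independent, with $\E Z_i=1$ and $\E Z_i^b=\beta^m$. For every $T\subseteq[n]$,
\[
(G_Tf)^m=\E\Big[\prod_{j=1}^mf(x^j)\prod_{i\in T}Z_i\Big].
\]
Let $T$ contain each index independently with probability $\theta$. By H\"older's inequality and Proposition~\ref{prop:mix},
\[
\E_T(G_Tf)^m=\E\Big[\prod_{j=1}^mf(x^j)\prod_{i=1}^n(1-\theta+\theta Z_i)\Big]
\le\|f\|_r^m\,(1+\theta^b\beta^m)^{n/b}\le e\|f\|_r^m .
\]
Finally, condition on $|T|=k$. This event has probability at least $1/(n+1)$, since $k$ is the mode of $|T|$.
\end{proof}

\subsection{A query exposes few sets}\label{sec:exp}

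We now choose $r$ and $m$ for Theorem~\ref{thm:lb}. We have $\theta^b\le n^{-b(1-1/v+\delta)}$. As $r$ decreases to $v$, the quantity $b(1-1/v+\delta)$ tends to $1+\delta v/(v-1)>1+\delta$. So we can fix constants $r>v$ and $\eta>0$ with
\begin{equation}\label{eq:eta}
n\theta^b\le t\theta^b\le n^{-\eta}.
\end{equation}
In the two cases of the theorem, a Gaussian integral gives, respectively,
\[
\beta=\frac{\sigma^{1-b}}{\sqrt{b(1-\sigma^2/r)}}=O(1)
\qquad\mbox{and}\qquad
\beta=e^{b(b-1)\mu^2/2}=n^{o(1)} .
\]
Take $m=\lfloor\eta\ln n/\ln(2\beta)\rfloor$, so that Lemma~\ref{lem:mom} applies. Then $m=\Omega(\log n)$ in the first case, and $m\to\infty$ in the second.

Say that a query $f:\R^n\to[0,1]$ {\it exposes} $S$ if $p=Ff$ and $u=F_Sf$ satisfy
\[
(u-p)^2>u(1-u)/t .
\]
If $f$ does not expose $S$, then $Ff$ is a valid answer of VSTAT$(t)$ on input $F_S$.

\begin{lemma}\label{lem:exp}
Each query exposes at most a fraction $\alpha=e(n+1)n^{-\eta m/3}$ of the $k$-subsets of $[n]$.
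\end{lemma}
\begin{proof}
The queries $f$ and $1-f$ expose the same sets, so assume $p\le1/2$. Put $\Delta=|u-p|$. Since $F_S\ge F/2$ as measures,
\begin{equation}\label{eq:half}
p\le2u,\qquad \Delta\le u,\qquad 1-u\ge1/4 .
\end{equation}
Let $R=n^{\eta/3}$, and note that $\|f\|_r\le p^{1/r}$. By Lemma~\ref{lem:mom} and Markov's inequality, $G_Sf\le Rp^{1/r}$ for all but a fraction $\alpha$ of the sets $S$. Also $p\le Rp^{1/r}$, so for these sets $\Delta=\theta|G_Sf-p|\le\theta Rp^{1/r}$. By (\ref{eq:eta}) we have $(\theta R)^b\le1/(8t)$. Using (\ref{eq:half}) and $b/r=b-1$, we get
\[
\Delta^2=\Delta^b\Delta^{2-b}\le(\theta R)^b(2u)^{b-1}u^{2-b}\le\frac u{4t}\le\frac{u(1-u)}t .
\]
Thus none of these sets is exposed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose an algorithm detects hubs with $Q$ queries. Run it, answering each query $f$ with $Ff$. It says ``no'' with probability at least $3/4$. Choose a uniform $k$-set $S$ independently of this run. With probability at least $3/4-Q\alpha$, the run says ``no'' and none of its queries exposes $S$. In that event the same run occurs on input $F_S$, against the oracle that answers $Ff$ whenever this is valid. Hence $3/4-Q\alpha\le1/4$, that is,
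\[
Q\ge\frac1{2\alpha}=\frac{n^{\eta m/3}}{2e(n+1)} .
\]
The two cases follow from the two estimates of $m$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{Two variants}\label{sec:var}

\begin{prop}\label{prop:one}
In both cases of Theorem~\ref{thm:lb}, detecting hubs takes more than $t/8$ calls to $1$-{\rm STAT}.
\end{prop}
\begin{proof}
Suppose $Q\le t/8$ calls suffice, and let $S$ be uniform. Let $\cal E$ be the event that the algorithm says ``no'' and none of its queries exposes $S$. On input $F$, this event has probability at least $3/4-Q\alpha=3/4-o(1)$.

Consider a hybrid oracle that samples from $F$ on queries exposing $S$, and from $F_S$ on all others. The relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(u)$ is at most $(u-p)^2/(u(1-u))$. By the chain rule, the run on $F$ therefore has relative entropy at most $Q/t$ with respect to the hybrid run. By Pinsker's inequality, their total variation distance is at most $\sqrt{Q/(2t)}\le1/4$.

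The hybrid oracle agrees with the oracle for $F_S$ until a query exposes $S$, so $\cal E$ has the same probability under both. The algorithm thus errs on $F_S$ with probability at least $1/2-o(1)$, a contradiction.
\end{proof}

The definition in the introduction of \cite{KV} can also be read as tossing a separate coin for each coordinate in $S$. Then $F_S$ is replaced by the product distribution $F'_S$ with factors $Wp_0$ on $S$ and $p_0$ elsewhere. Lemma~\ref{lem:mom} covers this reading too.

\begin{prop}
Theorem~\ref{thm:lb} and Proposition~\ref{prop:one} also hold with $F'_S$ in place of $F_S$.
\end{prop}
\begin{proof}
It suffices to prove Lemma~\ref{lem:exp} for $u=F'_Sf$, with $\alpha=\exp(-n^{\Omega(1)})$. We may assume $0<p\le1/2$. Since $F'_S\ge(1-\theta)^kF\ge F/2$, the inequalities (\ref{eq:half}) still hold.

The distribution $F'_S$ is $G_S$ for the planted density $Wp_0$, and $\E_0W^b\le1+\theta^b\beta$ by Proposition~\ref{prop:mix}. By (\ref{eq:eta}) and $\beta=n^{o(1)}$, Lemma~\ref{lem:mom} applies to this density with $m=\lceil tn^{\eta/2}\rceil$. Put
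\[
\kappa=n^{-\eta/4}/t,\qquad \lambda=\min\{1,\sqrt{\kappa/p}\},\qquad g_\pm=1\pm\lambda(f-p)\ge0 .
\]
Since $(1+y)^r\le1+ry+O(y^2)$ for $|y|\le1$, we have $\|g_\pm\|_r\le1+O(\lambda^2p)\le1+O(\kappa)$. By Markov's inequality, $F'_Sg_\pm\le(1+\kappa)\|g_\pm\|_r$ for both signs, except for a fraction $2e(n+1)(1+\kappa)^{-m}=\exp(-n^{\Omega(1)})$ of the sets $S$. For the remaining sets $\lambda\Delta=O(\kappa)$, so $\Delta=O(\kappa)$ or $\Delta^2=O(\kappa p)$. In either case (\ref{eq:half}) gives $\Delta^2=O(\kappa u)\le u(1-u)/t$.
\end{proof}

\end{document}
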